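# An Order Threshold for the Extended Kalman Filter as a Parameter Estimator with Known Noise Covariances

Claude

*Autonomous unpublished manuscript*

*Abstract*—**The continuous-time extended Kalman filter and the Gaussian second-order filter are analyzed as estimators of the system matrix of a stable linear stochastic system. The model is correct and affine in the parameters, both noise covariances are known, and no projection is used. Under controllability and excitation conditions, and apart from a borderline case, the eigenvalues of an explicit matrix determine whether the filter can converge to the true parameter, and at what rate. For an all-pole signal in white noise with all coefficients unknown, there is a threshold at order three. At orders one and two, for every stable system and noise level, the filter converges with high probability from an accurate initial estimate with small covariance. At every higher order, there is a nonempty open set of systems for which convergence to the true parameter has probability zero from every initial condition. (For the second-order filter, convergence includes that of the parameter covariance to zero.) Every nondegenerate single-output system of order at least three also lies in a locally identifiable one-parameter model with the same failure.**

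## I. Introduction

A standard way to estimate the coefficients of a linear stochastic system on line is to append them to the state and run an extended Kalman filter (EKF) [2], or a Gaussian relative such as the unscented filter. The most favorable case is a correct, identifiable model whose noise covariances are known exactly. The question considered here is whether the method works in that case, at least when it is started near the true parameter.

Ljung [3] associated an ordinary differential equation (ODE) with the discrete-time EKF. He showed that the estimates can be biased or divergent, traced this to the omitted derivative of the Kalman gain, and restored that term; see also [5]. DeWolf and Wiberg [1] carried the ODE technique to continuous time. They showed that the EKF cannot learn the state noise covariance, and advised a sensitivity analysis of errors in that covariance. Their companion paper [4] obtains a convergent approximation of the optimal nonlinear filter by keeping third-order moments. Later theorems, such as [6], [7] for likelihood methods and [8] for the EKF as a noise-free observer, do not settle the question above.

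Here the answer is shown to depend on the order of the system. For a stable all-pole signal in white noise with all coefficients unknown, the EKF is always locally convergent at orders one and two. At every higher order it fails with probability one on an open set of systems, even if it is started at the true parameter. At order three, failure is certified by one inequality in a Routh array. Keeping all second-order terms does not help, so the reason for going beyond Gaussian approximations in [4] remains when no noise parameter is estimated. To the best of the author's knowledge, no such threshold was known.

The form of the ODE is Ljung's. The proof that it governs the unmodified filter near the true parameter uses Friedland's factorization [9], the Poisson equation method [10], and ideas on avoidance of unstable equilibria from [11]–[13]. A change of variables removes the cubic term from the state estimator, so that boundedness of the fast variables is proved and need not be assumed.

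First the filter is defined and the averaging theorem is stated, with its proof in Appendix A. The theorem is then applied to all-pole systems and to general single-output systems.

## II. Systems Considered

The system is

$$dx=A_0x\,dt+\Sigma\,dv,\qquad dy=Cx\,dt+dw,\tag{1}$$

where $x\in\mathbb R^n$ and $v,w$ are independent standard Wiener processes. Put $Q=\Sigma\Sigma^T$. The matrices $\Sigma$ and $C$ are known, and $A_0$ is modeled by

$$A(\theta)=A_0+\sum_{i=1}^p(\theta_i-\theta_{0,i})A_i,\tag{2}$$

so that $\theta_0$ is the true parameter.

*Assumption A1)* $A_0$ is asymptotically stable, $(A_0,\Sigma)$ is controllable, and $x$ is stationary.

Let $X(x)=(A_1x|\cdots|A_px)$ and $d\epsilon=dy-C\hat x\,dt$. Partition the covariance $P$ of the extended state into blocks $P_x,P_{x\theta},P_{\theta x},P_\theta$, and let $(P_{x\theta})_i$ be the $i$th column of $P_{x\theta}$. The filter is

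$$d\hat x=\Big[A(\hat\theta)\hat x+\kappa\sum_iA_i(P_{x\theta})_i\Big]dt+P_xC^Td\epsilon,\qquad d\hat\theta=P_{\theta x}C^Td\epsilon,\tag{3}$$

$$\frac{dP}{dt}=\mathcal FP+P\mathcal F^T+\begin{pmatrix}Q&0\\0&0\end{pmatrix}-P\begin{pmatrix}C^TC&0\\0&0\end{pmatrix}P,\qquad \mathcal F=\begin{pmatrix}A(\hat\theta)&X(\hat x)\\0&0\end{pmatrix}.\tag{4}$$

An initial condition is any $\hat x$, $\hat\theta$, and $P>0$ at a time $t_0>0$. There is a unique solution up to a possible explosion time.

The value $\kappa=0$ gives the EKF, and $\kappa=1$ gives the Gaussian second-order filter [14]. Because the extended drift is quadratic, $\kappa=1$ also gives the Gaussian assumed-density filter and every continuous-time sigma-point filter [15] whose rule is exact for cubics. All results hold for both values.

## III. Averaging

Following [9], put

$$W=P_{x\theta}P_\theta^{-1},\qquad S=P_x-WP_\theta W^T,\qquad \Lambda=(tP_\theta)^{-1}.$$

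Substitution in (3), (4) gives the exact equations

$$dS/dt=A(\hat\theta)S+SA(\hat\theta)^T+Q-SC^TCS,\tag{5}$$

$$dW/dt=[A(\hat\theta)-SC^TC]W+X(\hat x),\tag{6}$$

$$d\hat\theta=t^{-1}\Lambda^{-1}(CW)^Td\epsilon,\qquad t\,d\Lambda/dt=(CW)^TCW-\Lambda.\tag{7}$$

For fixed $\theta$ near $\theta_0$, let $S(\theta)$ be the stabilizing equilibrium of (5), let $\hat x$ be the corresponding steady-state Kalman filter, and let $W$ be the stationary solution of (6). Define

$$f(\theta)=E\{(CW)^TC(x-\hat x)\},\qquad V(\theta)=E\{(CW)^TCW\}.$$

The averaged ODE, in the time $\log t$, is

$$\theta'=\Lambda^{-1}f(\theta),\qquad \Lambda'=V(\theta)-\Lambda.\tag{8}$$

Write $K=S(\theta_0)C^T$ and $\mathscr A=A_0-KC$. At $\theta_0$, let $\varphi=CW$ be the regressor used by the filter, and let $\psi=C\,\partial\hat x/\partial\theta$ be the true gradient of the prediction. The transfer functions from the innovations to their columns are

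$$\varphi_i=C(sI-\mathscr A)^{-1}A_i(sI-A_0)^{-1}K,\qquad \psi_i=\varphi_i+C(sI-\mathscr A)^{-1}\frac{\partial S}{\partial\theta_i}C^T.\tag{9}$$

*Assumption A2)* $V=V(\theta_0)=E\{\varphi^T\varphi\}$ is positive definite.

Define

$$M=V^{-1}E\{\varphi^T\psi\},\qquad \mu=\min\{\operatorname{Re}\lambda:\lambda\text{ is an eigenvalue of }M\}.\tag{10}$$

At $\theta_0$ the error $x-\hat x$ is orthogonal to the past of $y$. Hence $f(\theta_0)=0$ and $f_\theta(\theta_0)=-VM$. The Jacobian of (8) at $(\theta_0,V)$ is therefore

$$H=\begin{pmatrix}-M&0\\ *&-I\end{pmatrix}.\tag{11}$$

Let $\Omega_\delta$ be the event that the solution of (3), (4) exists for all time and

$$\limsup_{t\to\infty}\big(|\hat\theta-\theta_0|+\kappa\|P_\theta\|\big)<\delta.$$

*Theorem 1:* Assume A1), A2), and $\mu\ne0$. There is a $\delta>0$, depending only on (1) and (2), with the following properties.

a) If $\mu<0$, then $\mathbb P(\Omega_\delta)=0$ for every initial condition.

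b) If $\mu>0$, then with probability one (wp1) on $\Omega_\delta$, $\hat\theta\to\theta_0$, $tP_\theta\to V^{-1}$, and

$$\limsup_{t\to\infty}\frac{\log|\hat\theta-\theta_0|}{\log t}=-\min(\mu,\tfrac12).\tag{12}$$

If $\mu>1/2$ and $\mathbb P(\Omega_\delta)>0$, then, conditionally on $\Omega_\delta$, $\sqrt t(\hat\theta-\theta_0)$ converges in law to $N(0,\Gamma)$, where

$$(M-\tfrac12I)\Gamma+\Gamma(M-\tfrac12I)^T=V^{-1}.\tag{13}$$

c) Let $\mu>0$. Fix $\hat x(t_0)$, $P_x(t_0)>0$, and $\Lambda_0>0$, and take $P_{x\theta}(t_0)=0$ and $P_\theta(t_0)=\varepsilon\Lambda_0^{-1}$. There is a $\delta_1>0$ such that $\mathbb P(\Omega_\delta)\to1$ as $\varepsilon\to0$ whenever $|\hat\theta(t_0)-\theta_0|\le\delta_1$.

*Remark 1:* In case a), the EKF cannot even settle in a fixed neighborhood of $\theta_0$. The proof uses the filter equations only after the last exit from that neighborhood. A projection facility that acts only outside it therefore does not change the conclusion.

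*Remark 2:* The recursive prediction error method uses $\psi$ in place of $\varphi$. Its corresponding matrix is $I$ whenever the Fisher information $E\{\psi^T\psi\}$ is nonsingular.

## IV. All-Pole Systems

From now on the output is scalar. Write $g^*(s)=g(-s)$, and let $\mathcal P_k$ be the real polynomials of degree less than $k$. A polynomial is called stable if it is monic and its zeros are in the open left-half plane. Put

$$a(s)=\det(sI-A_0),\qquad b(s)=\det(sI-\mathscr A),\qquad F=ab,$$

and let $a_j,b_j,f_j$ be the successive coefficients after the leading one.

The output spectrum is $\Phi=bb^*/aa^*$, and the prediction error is obtained by applying $a/b$ to the output. Thus, if $\partial$ is differentiation in a given parameter direction, the gradient in that direction satisfies

$$\psi=\partial\log(b/a),\qquad \psi+\psi^*=\partial\log\Phi.\tag{14}$$

For any stable $F$ of degree $N$, Routh's algorithm gives positive numbers $\beta,r_1,\dots,r_{N-1}$ and monic polynomials $p_k$, of degree and parity $k$, such that

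$$F=p_N+\beta p_{N-1},\qquad p_{k+1}=sp_k+r_{N-k}p_{k-1},\qquad p_0=1,\quad p_1=s.\tag{15}$$

The covariance of white noise passed through $B/F$ and $\tilde B/F$ is the inner product

$$\langle B,\tilde B\rangle=\frac1{2\pi}\int_{-\infty}^\infty\frac{B\tilde B^*}{FF^*}(i\omega)\,d\omega\tag{16}$$

on $\mathcal P_N$. The polynomials $p_0,\dots,p_{N-1}$ are orthogonal for (16) [16, ch. 5]. Indeed, by (15) the functions $p_k/F$ are the states of a tridiagonal system whose Lyapunov equation has a diagonal solution.

The all-pole model of order $n$ is

$$a(d/dt)\,x_1=\sigma\,dv/dt,\qquad dy=x_1dt+dw.\tag{17}$$

Here $a$ is stable, $\sigma>0$ is known, the state consists of $x_1$ and its first $n-1$ derivatives, and $\theta=(a_1,\dots,a_n)$. In this case

$$bb^*=aa^*+\sigma^2,\tag{18}$$

so $a$ and $b$ are coprime. The spectrum determines the stable polynomial $a$, so the model is identifiable.

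*Theorem 2:* The model (17) satisfies A1) and A2), and its Fisher information is nonsingular.

a) If $n=1$ or $n=2$, the eigenvalues of $M$ are real and at least one, for every stable $a$ and every $\sigma>0$. Hence Theorem 1-b) and c) apply, including asymptotic normality.

b) If $n=3$, then, with the Routh parameters of $F=ab$,

$$\det M=\frac{\beta^2r_1(r_2-r_3)}{b_3(b_1b_2-b_3)}.\tag{19}$$

Hence the filter fails as in Theorem 1-a) whenever $r_3>r_2$.

c) For every $n\ge3$, the set of $(a,\sigma)$ with $\det M<0$ is open and nonempty. On this set the filter fails as in Theorem 1-a).

*Proof:* Assumption A1) is immediate. On $\mathcal P_{2n}$, let $\operatorname{proj}$ be the orthogonal projection onto $\mathcal P_n$, and let $\operatorname{rem}$ be the remainder modulo $a$.

Fix a direction $\partial a\in\mathcal P_n$. By (14), $\psi=B/F$ with $B=a\,\partial b-b\,\partial a$. Only the last row of $A(\theta)$ varies, and $C(sI-\mathscr A)^{-1}$ maps the last unit vector to $1/b$. By (9), $\varphi$ therefore has the form $\tilde B/F$ with $\tilde B\in\mathcal P_n$. Since $\psi-\varphi$ has denominator $b$,

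$$\tilde B=\operatorname{rem}B=-\operatorname{rem}(b\,\partial a).$$

By coprimeness, $\partial a\mapsto\tilde B$ is a bijection of $\mathcal P_n$. Hence both $V$ and the Fisher information are nonsingular.

By (14) and (18),

$$\psi+\psi^*=-\sigma^2\,\partial(aa^*)/FF^*=O(s^{-2n-2}).$$

Thus the coefficients of $s^{-2},s^{-4},\dots,s^{-2n}$ in $B/F$ vanish. These conditions define an $n$-dimensional space $\mathcal B\subset\mathcal P_{2n}$, which must be the range of $\partial a\mapsto B$. A basis is given by the polynomial parts $B_j$ of $F/s^{2j-1}$, $j=1,\dots,n$. Definition (10) says that $M$ gives the coefficients of the regression of $\psi$ on $\varphi$. Consequently

$$M\ \text{ is similar to }\ \operatorname{proj}\circ(\operatorname{rem}|_{\mathcal B})^{-1}.\tag{20}$$

Note that $\beta=a_1+b_1$ and $B_n=s+\beta$. Also, $sB_1=a(b-b_n)+b_n(a-a_n)$ gives $\operatorname{rem}B_1=b_n(a-a_n)/s$.

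For $n=1$, (20) gives $M=\beta/b_1>1$. For $n\ge2$, both maps fix $s+\beta$. So one eigenvalue is $1$, and the others can be computed modulo $s+\beta$.

Let $n=2$. From (15), $f_2=r_1+r_2+r_3$, $f_3=\beta(r_2+r_3)$, and $f_4=r_1r_3$. Therefore

$$\operatorname{proj}B_1=r_1s+\beta r_2,\qquad \operatorname{rem}B_1=b_2(s+a_1).\tag{21}$$

Evaluation at $s=-\beta$ gives the second eigenvalue $\lambda=\beta(r_1-r_2)/b_1b_2$. By (18), $b_2-a_2=(b_1^2-a_1^2)/2>0$. Using this in $\beta(r_1-r_2)=\beta f_2-2f_3+\beta f_4/r_1$ gives

$$b_1b_2(\lambda-1)=\tfrac12a_1\beta^2-a_2b_1+\beta a_2b_2/r_1.$$

Put $u=a_1b_1+b_2$. Then $r_1=a_1b_1+(a_1a_2+b_1b_2)/\beta\le u$ and $u\ge a_2+b_1^2/2$. Hence

$$b_1b_2(\lambda-1)\ge a_1\Big[\tfrac12\beta^2+a_2-\frac{\beta b_1a_2}{u}\Big]>0,$$

because $(\beta^2/2+a_2)(b_1^2/2+a_2)>a_2(\beta^2+b_1^2)/2\ge a_2\beta b_1$. This proves a).

Let $n=3$, and put $r=r_4+r_5$. From (15),

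$$B_1=p_5+\beta p_4+r_1(p_3+r_3s)+\beta r_2(p_2+r_4),\qquad B_2=s^3+\beta s^2+f_2s+f_3,$$

where $p_2=s^2+r_5$, $p_3=s^3+rs$, $f_2=r_1+r_2+r_3+r$, and $f_3=\beta(r_2+r_3+r)$. Also, $\operatorname{rem}B_2=B_2-a$. Modulo $s+\beta$, represent $g_2s^2+g_1s+g_0$ by the row $(g_2,\ g_0-\beta g_1)$. The images of $B_1,B_2$ under $\operatorname{proj}$ and $\operatorname{rem}$ are then the rows of

$$\beta\begin{pmatrix}r_2&r_2r-r_1r_3\\1&r-r_1\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}b_3&b_3(a_2-\beta a_1)\\ b_1&b_1(a_2-\beta a_1)-(b_1b_2-b_3)\end{pmatrix},\tag{22}$$

respectively. The ratio of the determinants is (19). Its denominator is positive because $b$ is stable. A real matrix with negative determinant has a negative eigenvalue, so b) follows. Part c) is proved in Appendix B. Q.E.D.

*Example 1:* Take

$$a=s^3+0.9s^2+4s+0.25,\qquad \sigma^2=0.84.$$

This is a first-order lag in series with an oscillator of damping ratio about $0.21$. Equation (18) holds exactly with $b=s^3+1.1s^2+4.2s+0.95$. Routh's algorithm gives

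$$\beta=2,\qquad r_1=\frac92,\qquad r_2=\frac{56}{45},\qquad r_3=\frac{11083}{7200},\qquad r=\frac{61}{32}.$$

Thus $r_3>r_2$. From (22), the eigenvalues of $M$ are $1$ and approximately $1.59$ and $-0.96$. The EKF converges to the true coefficients with probability zero, however it is initialized.

*Remark 3:* When $\det M<0$, replacing $V^{-1}$ in (10) by any other positive definite gain leaves the determinant negative. The instability of the averaged equation cannot be removed by retuning the parameter gain.

*Example 2:* Part a) concerns estimation of all the coefficients. Suppose that $n=2$ and only the damping $a_1$ is unknown. With $k=b_1-a_1$, the numerator of $\varphi$ is $k(a_2-ks/2)$, and $k\to0$ as $\sigma\to0$. At $b=a$, one has $\operatorname{rem}(B_2-B_1/a_2)=a_1$ and $r_2=a_1^2a_2/(a_1^2+a_2)$. By (21) and the orthogonality of $1$ and $s$, $M\to2a_2/(a_1^2+a_2)$. For a critically damped oscillator in heavy noise, the error exponent in (12) is therefore close to $-2/5$, although the filter reports a standard deviation of order $t^{-1/2}$.

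## V. General Systems

Outside the all-pole parameterization, failure requires no special pole configuration or noise level.

*Theorem 3:* Let (1) have scalar output and order $n\ge3$, and satisfy A1). Assume that $a$ and $b$ are coprime, and that the range of $\Sigma$ is not contained in the line through $K$. Then for every real $\lambda\neq0$ there is a matrix $A_1$ such that the model $A_0+\theta A_1$ satisfies A2), has positive Fisher information at $\theta_0=0$, and has $M=\lambda$.

Thus the same data can produce failure with probability one, or any convergence exponent between $0$ and $1/2$, according to which direction in $A_0$ is unknown.

*Proof:* Write $\varphi_Z,\psi_Z$ for (9) with $A_i=Z$. Both are linear in $Z$. Since $C(sI-A_0)^{-1}K=b/a-1$ has degree $n$, the triple $(A_0,K,C)$ is minimal. Taking sums of rank-one matrices shows that $F\varphi_Z$ ranges over all of $\mathcal P_{2n-1}$.

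Choose $v$ with $v^TK=0$ and $Qv\ne0$, which the hypothesis on $\Sigma$ permits. For $u$ with $Cu=0$, put $U=uv^T$ and $Z=UA_0-A_0U$. Since $CU=0$,

$$Z=(sI-\mathscr A)U-U(sI-A_0).$$

Together with $UK=0$, this gives $\varphi_Z=0$.

In the direction $Z$, the derivative of $C(sI-A)^{-1}$ is $-C(sI-A_0)^{-1}U$. Write $C(sI-A_0)^{-1}u=g/a$ and $C(sI-A_0)^{-1}Qv=h/a$. Then

$$\partial\Phi=-(gh^*+g^*h)/aa^*.$$

By observability, $h\ne0$, and $g$ can be any element of $\mathcal P_{n-1}$. The expression above cannot vanish for both $g=1$ and $g=s$. So $u$ can be chosen with $\psi_Z\neq0$, by (14).

By (9), $F\psi_Z$ is divisible by $a$. The orthogonal complement of $\mathcal P_{2n-1}$ in $\mathcal P_{2n}$ is spanned by $p_{2n-1}=(F-F^*)/2\beta$, which is coprime to $a$. Hence $E\{\varphi_{Z'}\psi_Z\}\neq0$ for some $Z'$. For $A_1=Z'+\alpha Z$, the regressor is $\varphi_{Z'}\ne0$, and $M$ is a nonconstant affine function of $\alpha$. It takes every real value, and $M\neq0$ implies $\psi\ne0$. Q.E.D.

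## Conclusions

Exact knowledge of the noise covariances does not make the EKF or the Gaussian second-order filter a locally consistent parameter estimator. For all-pole signals with all coefficients unknown, local consistency holds for every system of order one or two, and fails on an open set at every higher order. Success on first- and second-order test problems therefore does not carry over to higher orders.

The positive results are local, and global convergence at orders one and two is not proved. The case $\mu=0$, the eventual behavior of the estimates when $\mu<0$, and ensemble filters are not treated.

## Appendix A
## Proof of Theorem 1

Take $\theta_0=0$, and write $\Pi=P_\theta$ and $S_0=S(0)$. Let $\mathcal Y_t$ be generated by the increments of $y$ on $(-\infty,t]$, and let $m=E\{x|\mathcal Y_t\}$. Then

$$dm=A_0m\,dt+K\,de,\qquad dy=Cm\,dt+de,$$

where $e$ is a $\mathcal Y_t$-Wiener process.

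The gain term in the $\hat x$ equation is $SC^Td\epsilon+W\,d\hat\theta$. Its second part is removed by putting $\zeta=\hat x-W\hat\theta$. Since $W$ is differentiable, (3) and (6) give

$$d\zeta=\Big[(A_0-SC^TC)\zeta-(A(\hat\theta)-A_0)W\hat\theta+\kappa\sum_iA_i(W\Pi)_i\Big]dt+SC^Tdy.$$

Hence $z=(m,\zeta,\operatorname{col}W)$ satisfies

$$dz=\mathbf A(\hat\theta,S,\kappa\Pi)z\,dt+\mathbf B(S)\,de,\tag{23}$$

with polynomial coefficients. The matrix $\mathbf A_0=\mathbf A(0,S_0,0)$ is block triangular with diagonal blocks $A_0,\mathscr A,\dots,\mathscr A$, so it is stable. The fixed $\theta$ system of Section III is (23) with coefficients $\mathbf A(\theta,S(\theta),0)$ and $\mathbf B(S(\theta))$. Let $Z_0$ be its stationary covariance at $\theta=0$.

Fix $T\ge1$ and a small $\delta$. Let $\tau$ be the first $t\ge T$ at which $|\hat\theta|+\kappa\|\Pi\|\ge\delta$. Work on a $\mathcal Y_T$-event on which $S(T)$ and $S(T)^{-1}$ are bounded and $z(T)$ has bounded moments of every order. Constants $c,c',c_k,T_1$ may depend on $\delta$ and these bounds, but not on $T$. Constants implicit in $O(\delta)$ depend only on the model.

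*Lemma 1:* $S$ and $S^{-1}$ are bounded on $[T,\tau)$. For some $T_1$, $S-S_0=O(\delta)$ on $[T+T_1,\tau)$.

*Proof:* With $\mathscr A_t=A(\hat\theta)-S_0C^TC$, the difference $D=S-S_0$ satisfies

$$dD/dt=\mathscr A_tD+D\mathscr A_t^T-DC^TCD+O(\delta).$$

Since $\mathscr A_t-\mathscr A=O(\delta)$, the linear part is uniformly exponentially stable. Dropping the nonpositive term gives $D\le[ce^{-c'(t-T)}+O(\delta)]I$.

By A1), $S_0>0$. The inverse $S^{-1}$ satisfies (5) with $A$ replaced by $-A^T$ and with $Q$ and $C^TC$ interchanged. Its closed-loop matrix is $-A_0^T-S_0^{-1}Q=S_0^{-1}\mathscr AS_0$, which is stable. The same upper bound therefore holds for $S^{-1}-S_0^{-1}$. The two bounds prove the lemma. Q.E.D.

*Lemma 2:* The filter does not explode before $\tau$. For every integer $k\geq1$ and $\alpha>0$,

$$E\{|z(t)|^{2k}1_{t<\tau}\}\le c_k,\qquad \mathbb P\Big\{\sup_{T\le t<\tau}t^{-2}|z|^{2k}\ge\alpha\Big\}\le \frac{c_k}{\alpha T}.\tag{24}$$

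On $\{\tau=\infty\}$, wp1, $z=O(t^\varepsilon)$ for every $\varepsilon>0$, and all limit points of $Z_t=t^{-1}\int_T^tzz^Tds$ are within $O(\delta)$ of $Z_0$.

*Proof:* Before $\tau$, (23) is linear with bounded coefficients. With Lemma 1 and (7), this excludes explosion.

Let $\mathbf A_0^TL+L\mathbf A_0=-I$, and put $U=(1+z^TLz)^k$. The drift of $U$ is at most $cU$ before $T+T_1$, and at most $c-c'U$ afterward. This proves the first bound. The positive part of the drift of $t^{-2}U$ has expected integral at most $c/T$. The maximal inequality gives the second bound, and hence $z=O(t^\varepsilon)$.

Apply Itô's formula to $zz^T$ and divide by $t$. The martingale term has quadratic variation $O(t^{1+2\varepsilon})$ and so is $o(t)$. Therefore

$$\mathbf A_0Z_t+Z_t\mathbf A_0^T+\mathbf B(S_0)\mathbf B(S_0)^T=O(\delta)(1+\|Z_t\|)+o(1).$$

Inverting the Lyapunov operator proves the last assertion. Q.E.D.

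By (7), all limit points of $\Lambda$ on $\{\tau=\infty\}$ are within $O(\delta)$ of $V$.

Now let $\mathcal K$ be a compact set of positive definite matrices, and let $\tau'$ be the smaller of $\tau$ and the first exit of $\Lambda$ from $\mathcal K$ after $T$. Constants $c$ may also depend on $\mathcal K$. Put $\xi=(\hat\theta,\Lambda-V)$, and write (7) as

$$d\xi=t^{-1}[h(\xi,z)\,dt+g_0(\xi,z)\,de].$$

Here $h$ is a quadratic form in $z$ plus a term independent of $z$, and $g_0$ is linear in $z$. The stationary mean $\bar h(\xi)$ of $h$ is the vector field (8). Cut it off smoothly outside a fixed neighborhood of the region considered.

*Lemma 3:* There is a process $\eta$ with $|\eta-\xi|\le c|z|^2/t$ such that, before $\tau'$,

$$d\eta=t^{-1}[\bar h(\eta)\,dt+G_t\,de]+\rho_t\,dt,\tag{25}$$

$$E\{|G_t|^2 1_{t<\tau'}\}\le c,\qquad E\int_T^{\tau'}\big(t^{1/2}|\rho_t|+t^{-1}|G_t-g(\xi,z)|^2\big)dt\le cT^{-1/2}.\tag{26}$$

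The function $g$ is smooth in $\xi$ and linear in $z$. Its $\theta$-block satisfies $E\{g^\theta(0,z)g^\theta(0,z)^T\}=V^{-1}$ under the stationary law at $\theta=0$.

*Proof:* Put $\Delta=S-S(\hat\theta)$ and $\mathscr A(\theta)=A(\theta)-S(\theta)C^TC$. Then

$$d\Delta=[\mathscr A(\hat\theta)\Delta+\Delta\mathscr A(\hat\theta)^T-\Delta C^TC\Delta]\,dt-dS(\hat\theta).$$

After $T+T_1$, the bracket is an $O(\delta)$ perturbation of a stable linear operator applied to $\Delta$. The drift and diffusion coefficients of $S(\hat\theta)$ are at most $c(1+|z|^2)/t$. A quadratic Lyapunov function and (24) give

$$E\{|\Delta|^21_{t<\tau'}\}\le c\big(e^{-c'(t-T)}+t^{-2}\big).\tag{27}$$

For each component of $h$, with quadratic part $z^TJz$, solve $\mathbf A^TL+L\mathbf A=J$ for the fixed $\theta$ system. The forms $z^TLz$ make up a function $u(\xi,z)$, smooth in $\xi$, which the fixed $\theta$ generator maps to $h-\bar h$. Set

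$$\eta=\xi-u/t,\qquad g=g_0-u_z\mathbf B(S(\theta)).$$

Since $\|\Pi\|\le c/t$, Itô's formula gives (25) with

$$|\rho_t|\le c(t^{-2}+t^{-1}|\Delta|)(1+|z|^4),\qquad |G_t-g|\le c(t^{-1}+|\Delta|)(1+|z|^3).$$

Now (26) follows from (24), (27), the boundedness of $\Delta$, and the Cauchy–Schwarz inequality.

At $\xi=0$, the subspace $\{m=\zeta\}$ is invariant under $\mathbf A_0$, contains the columns of $\mathbf B(S_0)$, and carries the stationary law. The $\theta$-block of $h$ vanishes on it. Since $L=-\int_0^\infty e^{\mathbf A_0^Ts}Je^{\mathbf A_0s}ds$, the $\theta$-blocks of $u$ and $u_z\mathbf B$ also vanish there. Thus $g^\theta(0,z)=V^{-1}\varphi^T$ on this subspace. Q.E.D.

Take $\mathcal K$ to be a fixed neighborhood of $V$. By Lemma 2, $\Omega_\delta$ is covered, up to a null set, by countably many events $\{\tau'=\infty\}$ with integer $T$ and bounded data. It suffices to work on each of them, with $\eta$ stopped at $\tau'$. There, $\eta-\xi=O(t^{-1+\varepsilon})$ and $\limsup|\eta|=O(\delta)$. By (26) and Kronecker's lemma, the time average of $|G_t-g|^2$ tends to zero.

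The next lemma is a variant of the nonconvergence results in [11]–[13].

*Lemma 4:* Let $dY=t^{-1}(L_tY\,dt+G_t\,de)+\rho_t\,dt$ with adapted coefficients, and let $0\le\nu<1/2$ and $c>0$. Suppose that on an event $\Omega'$:

i) for large $t$, $L_t$ is bounded, $y^TL_ty\ge(c-\nu)|y|^2$ for all $y$, and $Y=O(t^{-\nu})$;

ii) $\int^\infty t^{1/2}|\rho_t|\,dt<\infty$;

iii) for large $T$, $T^{-1}\int_T^{2T}|G_t|^2dt$ is bounded above and away from zero.

Then $\mathbb P(\Omega')=0$.

*Proof:* Suppose not. Let $t\,d\Psi/dt=L_t\Psi$ with $\Psi(T)=I$, and put

$$N^T=\sqrt T\int_T^{\,\cdot}t^{-1}\Psi^{-1}G_t\,de.$$

On $\Omega'$, for large $T$, $\|\Psi^{-1}\|\le(t/T)^{\nu-c}$, and $\|\Psi\|$ is bounded on $[T,2T]$ uniformly in $T$. Summing over dyadic intervals, and shrinking $\Omega'$ if necessary, places the total quadratic variation of $N^T$ in a fixed interval $[1/\gamma,\gamma]$ for all large $T$. Since $\Psi^{-1}Y\to0$, variation of constants and ii) give

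$$N^T_\infty+\sqrt T\,Y(T)\to0\quad\text{on }\Omega'.\tag{28}$$

Stop $N^T$ when its quadratic variation reaches $2\gamma$, and call its limit $N$. Put $\Omega_T=\{\mathbb P(\Omega'|\mathcal Y_T)>1/2\}$. The probability of the symmetric difference of $\Omega_T$ and $\Omega'$ tends to zero.

Let $\chi(y)=y/\sqrt{1+|y|^2}$. By the martingale property, $E\{1_{\Omega_T}N^T_\infty\cdot\chi(-\sqrt T\,Y(T))\}=0$ for the stopped process. Hence (28) implies $E\{1_{\Omega_T}N\cdot\chi(N)\}\to0$, so $1_{\Omega_T}N\to0$ in probability. The fourth moments of $N$ are bounded, and thus $E\{1_{\Omega_T}|N|^2\}\to0$. But this expectation is at least $\mathbb P(\Omega_T\cap\Omega')/\gamma$, a contradiction. Q.E.D.

*Proof of Theorem 1-a):* The argument is given for any $\nu\in[0,1/2)$ with $\nu>\mu$, because it is needed again below. Let $E^+$ and $E^-$ be the spectral subspaces of $H$ for real parts greater than $-\nu$ and at most $-\nu$, respectively. Then $E^+\ne0$.

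The center-stable manifold theorem ($\nu=0$) or the strong stable manifold theorem ($\nu>0$) [17], [18] gives a $C^2$ map $\omega:E^-\to E^+$ near zero. It satisfies $\omega(0)=0$ and $D\omega(0)=0$, and its graph is locally invariant under $\bar h$. Put $Y(\eta)=\eta^+-\omega(\eta^-)$, extended to a $C^2$ function on the whole space.

Near zero, the $C^1$ function $DY\,\bar h$ vanishes where $Y=0$. It therefore equals $L(\eta)Y$, with $L$ continuous and $L(0)=H|_{E^+}$. In a suitable inner product, the inequality in i) holds for $L(\eta)$ near zero. By Itô's formula and (26), the process $Y(\eta)$ has the form required in Lemma 4 and satisfies ii). Its noise coefficient is $DY(\eta)G_t$.

By (11), the subspace $\{\theta=0\}$ lies in $E^-$. So $DY(0)$ is a nonzero linear function of the $\theta$-block alone. Lemma 3 then shows that the stationary mean $\gamma_0$ of $|DY(0)g(0,z)|^2$ is positive. For small $\delta$, Lemma 2 places all limit points of the time average of $|DY(\eta)G_t|^2$ in $(3\gamma_0/4,5\gamma_0/4)$. This gives iii). Thus, for $\delta$ small depending on $\nu$,

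$$\mathbb P\big(\Omega_\delta\cap\{\eta=O(t^{-\nu})\}\big)=0.\tag{29}$$

If $\mu<0$, take $\nu=0$. Q.E.D.

*Proof of Theorem 1-b):* Put $R(t)=\int_T^{t\wedge\tau'}(s^{-1}G_s\,de+\rho_s\,ds)$. By (26), $\int t^{1/2-\varepsilon}dR$ converges wp1. Integration by parts gives $R(\infty)-R(t)=O(t^{-1/2+\varepsilon})$. Hence $\tilde\eta=\eta+R(\infty)-R(t)$ satisfies

$$t\,d\tilde\eta/dt=\bar h(\tilde\eta)+O(t^{-1/2+\varepsilon}).\tag{30}$$

The matrix $H$ is stable. For small $\delta$, a quadratic Lyapunov function gives $\eta\to0$. Choosing that function for any decay rate below $\min(\mu,1)$ then gives $\eta=O(t^{-\nu})$ for every $\nu<\min(\mu,1/2)$.

In particular, $\hat\theta\to0$ and $\Lambda\to V$. Lemma 2 and (29) now apply with arbitrarily small $\delta$. It follows that the time average of $G^\theta_tG_t^{\theta T}$ tends to $V^{-1}$.

For the lower bound in (12), first let $\mu<\nu<1/2$. If $\hat\theta=O(t^{-\nu})$, the $\Lambda$-block of (30) gives $\eta=O(t^{-\nu})$. By (29), this has probability zero. Next suppose that $\hat\theta=O(t^{-1/2-\varepsilon})$ with $\varepsilon<1/2$. Since $f(0)=0$, the whole drift of $\eta^\theta$ then satisfies ii). Lemma 4, with $Y=\eta^\theta$, $L_t=0$, and $c=\nu=1/4$, shows that this too has probability zero. This proves (12).

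Let $\mu>1/2$. The nonlinear part of $\bar h(\eta)$ is $O(t^{-1+\varepsilon})$ and can be included in $\rho_t$. For any fixed $T'\geq T$, variation of constants and Kronecker's lemma give

$$\sqrt t\,\hat\theta(t)=I_t+o(1),\qquad I_t=\sqrt t\int_{T'}^t(s/t)^Ms^{-1}G_s^\theta\,de.$$

By integration by parts, the quadratic variation of this integral tends to $\int_0^1u^{M}V^{-1}u^{M^T}u^{-2}du$, which is the solution $\Gamma$ of (13).

Fix a vector $\ell$, and stop the integral $\ell^TI_t$ when its quadratic variation reaches $\ell^T\Gamma\ell+1$. For every $\Omega''\in\mathcal Y_{T'}$,

$$E\big\{1_{\Omega''}\exp\big(i\ell^TI_t+\tfrac12\langle\ell^TI_t\rangle\big)\big\}=\mathbb P(\Omega'').$$

Approximate any measurable subset of $\Omega_\delta\cap\{\tau'=\infty\}$ by such events. Letting first $t$ and then $T'$ tend to infinity gives the asserted characteristic function. Q.E.D.

*Proof of Theorem 1-c):* The filter is autonomous and the signal is stationary, so the initial time may be relabeled $T=1/\varepsilon$. Then $\Lambda(T)=\Lambda_0$. Let $\mathcal K$ be a neighborhood of the segment from $\Lambda_0$ to $V$.

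The solution of (8) from $(0,\Lambda_0)$ follows this segment to the exponentially stable equilibrium. Before $\tau'$, the process $\eta-R$ solves (8) with a perturbation of size at most $c\sup|R|$. Use continuous dependence until the unperturbed solution is near the equilibrium, and a quadratic Lyapunov function afterward. This gives a $\delta_1>0$ such that, if

$$|\hat\theta(T)|,\quad \sup|R|,\quad \sup_{t<\tau'}|\eta-\xi|$$

are all at most $\delta_1$, then $|\hat\theta|\le\delta/2$ and $\Lambda$ stays in the interior of $\mathcal K$ up to $\tau'$. Also, $\|\Pi\|\le\varepsilon\|\Lambda_0^{-1}\|<\delta/4$ for small $\varepsilon$. In that case $\tau'=\infty$ and $\Omega_\delta$ occurs. By (24) and (26), both suprema tend to zero in probability as $T\to\infty$. Q.E.D.

## Appendix B
## Completion of the Proof of Theorem 2

For a stable $F$ of degree $N$, expand $F^*/F=\sum_{j\ge0}q_js^{-j}$. For $1\le k\le N$, define

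$$D_k(F)=\frac{\det(q_{2i+j})}{\det(q_{i+j})},\qquad 1\le i\le k,\quad 0\le j<k.\tag{31}$$

*Lemma 5:* The denominator in (31) is nonzero, and $D_N(F)\neq0$. In addition:

a) for the model (17), $\det M=D_n(ab)/D_n(b)$;

b) if $m=N-k\geq1$, then $D_k(F)$ is a continuous nonvanishing multiple of

$$H_m(F)=\det\left(\frac1{2\pi}\int\frac{s^{2i+j}}{FF^{*2}}\,d\omega\right)_{0\le i,j<m},\qquad s=\sqrt{-1}\,\omega.$$

*Proof:* For $B\in\mathcal P_N$, let $c_j(B)$ be the coefficient of $s^{-j}$ in $B/F$. Since $F$ and $F^*$ are coprime, $B\mapsto BF^*+B^*F$ is a bijection onto the even polynomials of degree less than $2N$. Let $B^{(i)}$ be the preimage of $s^{2i}$. It follows that $c_2,c_4,\dots,c_{2N}$ are coordinates on $\mathcal P_N$. The space

$$\mathcal B=\{c_2=c_4=\dots=c_{2k}=0\}$$

has basis $B^{(0)},\dots,B^{(m-1)}$. Also, $\mathcal P_m=\{c_1=\dots=c_k=0\}$.

For a complement $\mathcal U$ of $\mathcal P_m$, let $\pi_{\mathcal U}$ be the projection onto $\mathcal P_m$ along $\mathcal U$. Let $D(\mathcal U)$ be the determinant of the map $(c_1,\dots,c_k)\mapsto(c_2,\dots,c_{2k})$ on $\mathcal U$. Compute the determinant of

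$$B\mapsto(\pi_{\mathcal U}B,c_2,\dots,c_{2k})$$

in two bases. The first is a basis of $\mathcal P_m$ followed by the elements of $\mathcal U$ dual to $c_1,\dots,c_k$, and gives $D(\mathcal U)$. The second is $(B^{(i)})$, and gives a nonzero constant times $\det(\pi_{\mathcal U}|_{\mathcal B})$. Changing $\mathcal U$ alters the last $k$ vectors of the first basis only by elements of $\mathcal P_m$. Therefore

$$\det(\pi_{\mathcal U}|_{\mathcal B})=\gamma(F)D(\mathcal U),\tag{32}$$

where $\gamma$ is continuous, nonzero, and independent of $\mathcal U$.

Let $u_j$ be the remainder of $s^jF^*$ modulo $F$. Then $c_i(u_j)=q_{i+j}$. Closing the contour to the left shows that $\langle u_j,s^l\rangle$ is the sum of the residues of $s^j(-s)^l/F$. This sum is zero for $j+l<N-1$ and nonzero for $j+l=N-1$. Hence $u_0,\dots,u_{k-1}$ is a basis of $\mathcal P_m^\perp$. So the denominator in (31) is nonzero, and $D(\mathcal P_m^\perp)=D_k(F)$. For $k=N$ this number is nonzero, because $c_2,\dots,c_{2N}$ are coordinates.

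For a), take $F=ab$ and $k=m=n$. The map $\operatorname{rem}$ is the projection along $a\mathcal P_n$. On this complement $B/F$ ranges over $\mathcal P_n/b$, so $D(a\mathcal P_n)=D_n(b)$. Now use (20) and (32).

For b), the integral of $B^{(i)*}s^j/F^{*2}$ vanishes, by closing the contour to the left. Thus $\langle B^{(i)},(-s)^j\rangle$ is the $(i,j)$ entry in $H_m$. It follows that $H_m$ is the left side of (32) for $\mathcal U=\mathcal P_m^\perp$, multiplied by a Gram determinant. Q.E.D.

Call a pair $(l,k)$, with $1\le k<2l$, *indefinite* if $D_k(a^2)$ takes both signs as $a$ ranges over the stable polynomials of degree $l$. The stable polynomials of a given degree form a connected set, so $D_n(b)$ has constant sign. Also, $b\to a$ as $\sigma\to0$, and $M$ is continuous in $(a,\sigma)$. By Lemma 5-a), it remains to show that $(n,n)$ is indefinite for every $n\ge3$.

If $(l,k)$ is indefinite, then so is $(l+1,k)$. To see this, multiply $a$ by $s+\varepsilon$. The coefficients $q_j$, and hence (31), converge to their former values as $\varepsilon\to0$.

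If $(l,k)$ is indefinite, then so is $(l+1,k+2)$. Both pairs have the same $m=2l-k$. By dominated convergence,

$$H_m\big((1+\varepsilon s)^2a^2\big)\to H_m(a^2),$$

and making the polynomial monic does not change the sign. The claim follows from Lemma 5-b) and connectedness.

These two steps lead from $(n,n)$ to $(n+2,n+2)$, and the second leads from $(3,2)$ to $(4,4)$. Two cases remain.

For $(3,3)$, let $\sigma\to0$ in (19). This shows that $D_3(a^2)$ has, up to a fixed sign, the sign of $r_2-r_3$ for $F=a^2$. For $a=(s+\varepsilon)(s^2+\alpha s+1)$, Routh's algorithm gives

$$r_2\to\frac{\alpha^2}{1+\alpha^2},\qquad r_3\to\frac1{1+\alpha^2}\qquad(\varepsilon\to0).$$

Both signs occur, according as $\alpha>1$ or $\alpha<1$.

For $(3,2)$, the space $\mathcal P_4^\perp$ is spanned by $p_5$ and $p_4$. By (15), their coefficients $(c_1,c_2,c_3,c_4)$ are

$$(1,\,-\beta,\,\beta^2-r_1,\,-\beta^3+2\beta r_1)\quad\text{and}\quad(0,\,1,\,-\beta,\,\beta^2-r_1-r_2).$$

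Hence $D_2(F)=\beta(r_2-r_1)$. Take $F=a^2$ with $a=(s+\varepsilon\alpha)(s^2+\varepsilon s+1)$. As $\varepsilon\to0$,

$$p_6\to s^2(s^2+1)^2,\qquad p_5\to s(s^2+1)\Big(s^2+\frac{\alpha}{1+\alpha}\Big).$$

So $r_1\to1/(1+\alpha)$ and $r_2\to\alpha/(1+\alpha)$, and again both signs occur. This proves Theorem 2-c). Q.E.D.

## References

[1] D. G. DeWolf and D. M. Wiberg, "An ordinary differential equation technique for continuous-time parameter estimation," *IEEE Trans. Automat. Contr.*, vol. 38, no. 4, 1993.

[2] R. E. Kopp and R. J. Orford, "Linear regression applied to system identification for adaptive control systems," *AIAA J.*, vol. 1, pp. 2300–2306, 1963.

[3] L. Ljung, "Asymptotic behavior of the extended Kalman filter as a parameter estimator for linear systems," *IEEE Trans. Automat. Contr.*, vol. AC-24, no. 1, pp. 36–50, 1979.

[4] D. M. Wiberg and D. G. DeWolf, "A convergent approximation of the continuous-time optimal parameter estimator," *IEEE Trans. Automat. Contr.*, vol. 38, no. 4, 1993.

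[5] L. Ljung and T. Söderström, *Theory and Practice of Recursive Identification.* Cambridge, MA: MIT Press, 1983.

[6] S. C. Surace and J.-P. Pfister, "Online maximum-likelihood estimation of the parameters of partially observed diffusion processes," *IEEE Trans. Automat. Contr.*, vol. 64, no. 7, pp. 2814–2829, 2019.

[7] L. Simpson and M. Diehl, "Identification of a Kalman filter: Consistency of local solutions," arXiv:2601.04198, 2026.

[8] A. J. Krener, "The convergence of the extended Kalman filter," arXiv:math/0212255, 2002.

[9] B. Friedland, "Treatment of bias in recursive filtering," *IEEE Trans. Automat. Contr.*, vol. AC-14, no. 4, pp. 359–367, 1969.

[10] A. Benveniste, M. Métivier, and P. Priouret, *Adaptive Algorithms and Stochastic Approximations.* Berlin: Springer-Verlag, 1990.

[11] R. Pemantle, "Nonconvergence to unstable points in urn models and stochastic approximations," *Ann. Probab.*, vol. 18, pp. 698–712, 1990.

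[12] O. Brandière and M. Duflo, "Les algorithmes stochastiques contournent-ils les pièges?" *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 32, pp. 395–427, 1996.

[13] O. Raimond and P. Tarrès, "Non-convergence to unstable equilibriums for continuous-time and discrete-time stochastic processes," arXiv:2311.02978, 2023.

[14] A. H. Jazwinski, *Stochastic Processes and Filtering Theory.* New York: Academic, 1970.

[15] S. Särkkä, "On unscented Kalman filtering for state estimation of continuous-time nonlinear systems," *IEEE Trans. Automat. Contr.*, vol. 52, no. 9, pp. 1631–1641, 2007.

[16] K. J. Åström, *Introduction to Stochastic Control Theory.* New York: Academic, 1970.

[17] A. Kelley, "The stable, center-stable, center, center-unstable, unstable manifolds," *J. Differential Equations*, vol. 3, pp. 546–570, 1967.

[18] M. W. Hirsch, C. C. Pugh, and M. Shub, *Invariant Manifolds*, Lecture Notes in Mathematics, vol. 583. Berlin: Springer-Verlag, 1977.
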